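# Does the jackknife need a smooth estimating equation? Black-box inference in nearly linear dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jackknife corrects the bias of an estimator using only repeated calls to it. For $Z$-estimators in dimension $d$, it is known to give $\sqrt n$-consistent inference when $n\gtrsim d^{3/2}$ and the estimating equation is three times differentiable. This excludes quantile regression, Huber regression and the support vector machine. We show that for these and other convex single-index estimators, differentiability can be replaced by smoothness of the data distribution in one direction. For any $\epsilon,A>0$ and all large $d\le n^{1-\epsilon}$, the exact, unsmoothed estimator agrees up to error $n^{-A}$ with a smooth function of a Gaussian vector and of the ratio $d/n$. The derivative bounds of this function are dimension-free. The design may be non-Gaussian, the model misspecified, and ties broken arbitrarily. Consequently, the bias of any smooth functional expands to all orders in $d/n$. A split-sample jackknife of order $k$ is asymptotically normal with the classical variance whenever $n\gg d^{1+1/(2k+1)}$, and this threshold is sharp. Thus a bounded number of calls to an unmodified solver gives valid confidence intervals from $n\ge d^{1+\epsilon}$ samples.

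## 1 Introduction

Several standard estimators are computed by passing a non-smooth convex program to a solver. Given i.i.d. samples $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ from a law $P$, and a convex $1$-Lipschitz loss $\rho$, the solver returns a minimizer $\hat\theta_n$ of
$$
L(\theta)=\sum_{i=1}^n\rho\big(Y_i-\langle X_i,\theta\rangle\big).
$$
We allow $\hat\theta_n$ to be any measurable choice of minimizer, and to be arbitrary if none exists.

Let $\psi$ be the right derivative of $\rho$, and let $R_\theta=Y-\langle X,\theta\rangle$ be the residual. Then $\hat\theta_n$ is the $Z$-estimator associated with
$$
h(Z,\theta)=X\psi(R_\theta),\qquad H(\theta)=\mathbb E\,h(Z,\theta),
$$
and its target $\theta^*$ solves $H(\theta^*)=0$. The function $\psi$ may jump. We seek inference on a smooth functional $\tau(\theta^*)$ when $d$ is large and the solver is available only as a black box.

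### 1.1 From the quadratic barrier to nearly linear dimension

**The quadratic barrier.** The plug-in estimate $\tau(\hat\theta_n)$ typically has bias of order $d/n$, which is negligible only if $n\gg d^2$. Lin, Su, Mou, Ding and Wainwright [Lin+24] proved that the leave-one-out jackknife relaxes this requirement to $n\gtrsim d^{3/2}$ for general smooth $Z$-estimators. Their proof uses three derivatives of $h$, so it does not cover even the Huber loss. They ask whether such results extend to non-smooth problems like quantile estimation, and to grouped versions of the jackknife.

For quantile regression with a general design, asymptotic normality is known under $n\gtrsim d^3$ [HS00], and under $n\gg d^{8/3}$ after smoothing the loss [He+23]. The leading bias is known in fixed dimension [FGW20]. Proportional asymptotics [ElK+13, DM16, Bai+21] allow much larger $d$, but these works use Gaussian designs and do not determine the bias to accuracy $n^{-1/2}$.

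**Debiasing approaches.** Cancelling bias terms by combining several sample sizes is a classical idea [Que56, SGO71, DJ15, JH20]. Half-sample corrections were recently justified for quantile panels with fixed effects [AHW26, CW26]. For smooth functionals of mean-type parameters, corrections based on derivatives reach nearly linear dimension [KL23, CK26]. Those results do not describe the output of a non-smooth solver, which is not a smooth function of sample means.

**A non-smooth estimator has a smooth law.** Our main result is the representation
$$
\hat\theta_n\approx\theta^*+\Phi\big(G/\sqrt n,\;d/n\big),\qquad G\sim\mathcal N(0,I_d).
$$
It holds for $d\le n^{1-\epsilon}$, with an error smaller than any prescribed power of $n$. The map $\Phi$ is smooth and does not depend on $n$.

This representation justifies the following procedure. Split the sample into $j$ disjoint blocks of size $\lfloor n/j\rfloor$, compute the plug-in estimate on each block, and call their average $\bar\tau_j$. The *split-sample jackknife of order $k$* is
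$$
\hat\tau^{(k)}=\sum_{j=1}^{k+1}(-1)^{j-1}\binom{k+1}{j}\bar\tau_j. \tag{1}
$$
We show that it is asymptotically normal when $n\gg d^{1+1/(2k+1)}$. Three calls to the solver reach $n\gg d^{4/3}$, and six calls reach $n\gg d^{6/5}$. To our knowledge, neither the representation nor this guarantee was previously known.

**Origins of the technique.** We start from an exact formula for the density of the estimator. Such formulas, and their saddlepoint analysis in fixed dimension, go back to [KB78, Fie82, Sko90, AFR00, Por12]. In growing dimension, the saddlepoint approximation for sums has been justified for $d^2\ll n$ [Kat25].

To pass that threshold, we use the idea of repeated changes of variables, which Katsevich and Katsevich [KK26] developed for real Laplace integrals. Our integral is oscillatory, so we need a holomorphic version with parameters. We also need a new argument at high frequencies, since the intercept coordinate of $h$ can be lattice-valued.

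**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector, and for the operator norm of a matrix or multilinear map. For complex vectors, $z^\top x$ is the bilinear product. The constants $c,C,C_j,d_0$ may change from line to line. They depend only on the constants in our conditions and on fixed parameters such as $\epsilon,A,k$, and never on $n$ or $d$.

## 2 Main results

Section 2.1 gives the conditions and examples. Section 2.2 states the non-asymptotic results, and Sections 2.3 and 2.4 give their consequences for inference.

### 2.1 Regularity conditions and examples

Fix constants $B\ge1$ and $B_0,B_1,\dots$. We split $\xi\in\mathbb R^d$ as $(\xi_1,\xi')$ with $\xi'\in\mathbb R^{d-1}$.

**(Tail)** We have $X=(U,W)$ with $U\in\{-1,1\}$, and $\|\langle u,X\rangle\|_{\psi_2}\le B$ for all unit vectors $u$. Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

In regression, $U=1$ is the intercept. The next condition replaces differentiability of $h$.

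**(Smooth)** There is a vector $v=(v_X,v_Y)\in\mathbb R^{d+1}$ with zero first coordinate, $\|v\|\le B$, and $v_Y-\langle v_X,\theta^*\rangle=1$, with the following property. For each $j\ge1$ there is $\Lambda_j=\Lambda_j(Z)$ with $\mathbb E\Lambda_j^2\le B_j^2$ and
$$
\mathbb E[\partial_v^jF(Z)]=\mathbb E[\Lambda_jF(Z)]\qquad\text{for all }F\in C_c^\infty(\mathbb R^{d+1}).
$$

By Lemma 1 below, these two conditions make $H$ smooth near $\theta^*$.

**(Nondeg)** The matrices $J=-\nabla H(\theta^*)$ and $\Omega=\operatorname{cov}h(Z,\theta^*)$ are both at least $B^{-1}I$.

**(Cramér)** For $\|\theta-\theta^*\|\le1/B$ and all $\xi\in\mathbb R^d$,
$$
1-\big|\mathbb E\,e^{i\langle\xi,h(Z,\theta)\rangle}\big|\ge B^{-1}\min\{1,\|\xi'\|^2\}.
$$

This last condition asks nothing of the intercept direction. Appendix B shows that it holds if the one-dimensional marginals of $W$ have bounded densities, and $\psi$ is a non-zero constant on an interval of non-negligible residual probability.

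**($\tau$-smooth)** The derivative of order $j$ of $\tau-\tau(\theta^*)$ is bounded in norm by $B_j$, for every $j\ge0$.

For Corollaries 1 and 2, it suffices that these bounds hold on the unit ball around $\theta^*$. Indeed, we can modify $\tau$ by a smooth cutoff, which changes the estimates with probability tending to zero.

**Example 1 (Quantile and Huber regression).** Take $U=1$, and either $\psi(r)=\alpha-\mathbf 1\{r<0\}$ or $\psi(r)=\max\{-1,\min\{1,r\}\}$. Suppose that $Y$ has a smooth conditional density $f(y\mid x)$. Then (Smooth) holds with $v=(0,1)$ and $\Lambda_j=(-1)^j\partial_y^jf/f$, provided these ratios are bounded in $L^2$.

This covers Gaussian, Student and Cauchy noise, with an arbitrary location function and any scale function bounded away from zero. The linear model need not be correct. For quantile regression at a fixed level $\alpha$, (Nondeg) holds if $\mathbb E[XX^\top]$ and $\mathbb E[f(\langle X,\theta^*\rangle\mid X)XX^\top]$ are bounded below. For Huber regression, Appendix B applies if $\mathbb P(|R_{\theta^*}|>1)$ is bounded below. ♣

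**Example 2 (Support vector machine).** Given a label $U$ and features $V$, set $X=(U,UV)$, $Y=1$ and $\rho(r)=\max\{r,0\}$. Suppose that $V=V_0+G_0$, where $V_0$ is sub-Gaussian, and $G_0$ is standard Gaussian and independent of $(U,V_0)$. Suppose also that the slope part $\beta^*$ of $\theta^*$ has norm bounded below.

Then (Smooth) holds with $v_X=-(0,\beta^*)/\|\beta^*\|^2$ and $v_Y=0$, the $\Lambda_j$ being rescaled Hermite polynomials. Under (Nondeg) we have $\mathbb P(R_{\theta^*}\ge0)=\Omega_{11}\ge1/B$, so Appendix B gives (Cramér). ♣

### 2.2 Non-asymptotic bounds and their consequences

**Theorem 1 (Gaussian representation).** *Assume (Tail), (Smooth), (Nondeg) and (Cramér), and fix $\epsilon\in(0,1)$ and $A\ge1$. There is a map $\Phi:\mathbb R^d\times\mathbb R\to\mathbb R^d$, $(y,\gamma)\mapsto\Phi(y,\gamma)$, not depending on $n$, with*
$$
\Phi(0,0)=0,\qquad \partial_y\Phi(0,0)=J^{-1}\Omega^{1/2},\qquad \sup\|\nabla^j\Phi\|\le C_j\quad(j\ge0),
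$$
*for which the following holds. Whenever $d_0\le d\le n^{1-\epsilon}$, the estimate $\hat\theta_n$ can be coupled with $G\sim\mathcal N(0,I_d)$ so that*
$$
\mathbb E\min\Big\{1,\ \big\|\hat\theta_n-\theta^*-\Phi(G/\sqrt n,\,d/n)\big\|\Big\}\le Cn^{-A}. \tag{2}
$$

The constants involve no smoothness of $\psi$. Some lower bound on $d$ is needed, because the bias of a one-dimensional sample quantile has an oscillating term of order $1/n$. The proof shows that such lattice effects decay like $(d/n)^{cd}$, up to a fixed power of $n$. In this respect, high dimension helps.

**Theorem 2 (Bias to all orders).** *Assume also ($\tau$-smooth), and fix an integer $m\ge1$. There are numbers $b_1,\dots,b_m$, bounded by $C$ and not depending on $n$, such that for $d_0\le d\le n^{1-\epsilon}$,*
$$
\Big|\mathbb E\,\tau(\hat\theta_n)-\tau(\theta^*)-\sum_{l=1}^mb_l\Big(\frac dn\Big)^l\Big|\le C\Big(\frac dn\Big)^{m+1}.
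$$

The coefficients depend on the unknown law of the data. The jackknife cancels them without estimating any density or matrix.

### 2.3 High-dimensional asymptotic normality

Define the influence function and the classical sandwich variance by
$$
\ell(Z)=\nabla\tau(\theta^*)^\top J^{-1}h(Z,\theta^*),\qquad \nu^2=\mathbb E\,\ell(Z)^2.
$$
Call a sequence of problems *regular* if all five conditions hold with fixed constants, $\nu$ is bounded away from zero, $d\to\infty$, and $d\le n^{1-\epsilon}$ for some fixed $\epsilon>0$.

**Theorem 3 (Linear fluctuations).** *Along any regular sequence,*
$$
n\,\mathbb E\Big[\Big(\tau(\hat\theta_n)-\mathbb E\,\tau(\hat\theta_n)-\frac1n\sum_{i=1}^n\ell(Z_i)\Big)^2\Big]\longrightarrow0.
$$

Thus the bias is the only obstacle to classical inference in this whole range.

**Corollary 1 (Sharp threshold for the jackknife).** *Fix $k\ge0$, and consider a regular sequence.*

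*(i) If $n/d^{1+1/(2k+1)}\to\infty$, then*
$$
\sqrt n\,\big(\hat\tau^{(k)}-\tau(\theta^*)\big)/\nu\ \xrightarrow{\ \mathrm{dist.}\ }\ \mathcal N(0,1).
$$

*(ii) If $n=O(d^{1+1/(2k+1)})$ and $|b_{k+1}|$ is bounded away from zero, this convergence fails. Every sequence of models satisfying our conditions admits functionals with such a coefficient.*

### 2.4 Variance estimation and confidence intervals

Fix $q\ge2$, and let $\hat\tau_{q,1},\dots,\hat\tau_{q,q}$ be the block estimates whose average is $\bar\tau_q$. As in the method of random groups (see [IM10]), set
$$
\hat V^2=\frac1{q(q-1)}\sum_{l=1}^q(\hat\tau_{q,l}-\bar\tau_q)^2.
$$

**Corollary 2.** *Under the conditions of Corollary 1(i), the statistic $(\hat\tau^{(k)}-\tau(\theta^*))/\hat V$ converges in distribution to Student's $t$ with $q-1$ degrees of freedom.*

The resulting $t$-interval has asymptotically exact coverage. It uses at most $\binom{k+2}2+q$ calls to the solver and needs no bandwidth.

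## 3 Proofs

### 3.1 Proof of Theorem 1

We add a tiny random linear term to $L$ and write the density of the perturbed minimizer as a Fourier integral. One change of variables evaluates this integral, and a second makes the resulting density Gaussian. Convexity then lets us remove the perturbation.

For use in Theorem 3, we prove a slightly stronger statement. Let $a$ be a smooth function with $\mathbb E\,a(Z)=0$ and with $\partial_v^ja$ bounded for each $j\ge0$. Constants may now depend on these bounds. Put $dP_t=(1+ta)\,dP$, with expectation $\mathbb E_t$. The quantities $\theta^*,J,\Omega$ always refer to $P$.

**Proposition 1.** *Theorem 1 holds for samples from $P_t$, uniformly over $|t|\le1/n$, with a map $\Phi(y,\gamma,t)$ whose derivatives in all variables are bounded by constants. Moreover,*
$$
\partial_t\Phi(0,0,0)=J^{-1}m_a,\qquad\text{where } m_a=\mathbb E[a(Z)h(Z,\theta^*)].
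$$

Theorem 1 is the case $a=0$. By increasing $d_0$, we may take $n$ as large as needed. Throughout this subsection, set
$$
N=n-d,\qquad \gamma=d/N,\qquad K=\lceil(A+1)/\epsilon\rceil,\qquad r_n=\sqrt{d/n}\,\log n .
$$
Note that $N\gamma^K\le Cn^{-A}$ and $d\log n=o(N)$. Write $\Delta=\theta-\theta^*$ and $\mathcal B=\{\theta:\|\Delta\|\le r_n\}$.

#### 3.1.1 Two smooth transforms

Call a scalar-, vector- or matrix-valued map *tame* if it is defined on a ball of radius $c$ about the origin, and its derivative of each order $j\ge0$ has norm at most $C_j$ there. If some arguments are complex, we also require it to be holomorphic in them, and to be real when all arguments are real.

For $z\in\mathbb C^d$, define
$$
\phi_t(\theta,z)=\mathbb E_t\,e^{z^\top h(Z,\theta)},\qquad
M_t(\theta,z)=\mathbb E_t\big[XX^\top\psi'(R_\theta)\,e^{z^\top h(Z,\theta)}\big].
$$
For non-smooth $\psi$, the second expression is defined as a limit. We replace $\psi$ by its convolution $\psi_b$ with a smooth probability density supported in $[-b,b]$, and let $b\to0$.

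**Lemma 1.** *For $\|\Delta\|\le1/(2B)$, this limit exists, and $R_\theta$ has a density bounded by $2B_1$. Moreover:*

*(a) Both $\phi_t$ and $M_t$ are tame in $(z,\Delta,t)$, and $M_0(\theta,0)=-\nabla H(\theta)$.*

*(b) For all real $\xi,\tilde\xi$, we have $\|M_0(\theta,i\xi)\|\le C$ and*
$$
\|M_t(\theta,i\xi)-M_0(\theta,i\tilde\xi)\|\le C\big(|t|+\|\xi-\tilde\xi\|\big).
$$
*The same bounds hold for every $\psi_b$.*

*(c) If $\xi=(\xi_1,0)$, then $|\xi_1|\,\|M_0(\theta,i\xi)\|\le C\big(1-|\phi_0(\theta,i\xi)|^2\big)^{1/4}$.*

See Appendix A.1 for the proof.

#### 3.1.2 An exact density

Let $\theta(g)$ minimize $L(\theta)-\langle g,\theta\rangle$. We take
$$
g=\mu+\sigma G',\qquad \sigma=n^{-2A-1},\qquad \|\mu\|\le n^{-A},
$$
where $\mu$ is deterministic and $G'\sim\mathcal N(0,I_d)$ is independent of the data. Let $Q(z)=\exp(\mu^\top z+\sigma^2z^\top z/2)$.

**Lemma 2.** *Almost surely, $\theta(g)$ is unique if it exists. On $\mathcal B$, it has the density*
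$$
p(\theta)=\frac{n!}{N!\,(2\pi)^d}\int_{\mathbb R^d}\phi_t(\theta,i\xi)^N\,\det M_t(\theta,i\xi)\;Q(i\xi)\,d\xi. \tag{3}
$$

**Lemma 3.** *With probability at least $1-Cn^{-A}$, simultaneously for all $\|g\|\le1$, minimizers of $L-\langle g,\cdot\rangle$ exist and all lie in $\mathcal B$.*

See Appendices A.2 and A.3 for the proofs. Since $\|G'\|\le n$ with probability at least $1-e^{-n}$, we obtain
$$
\int_{\mathcal B}p(\theta)\,d\theta=1-O(n^{-A}). \tag{4}
$$

#### 3.1.3 A dimension-free normal form

For a $d\times d$ matrix $D$ near the identity, put $\operatorname{ld}D=d^{-1}\operatorname{tr}\log D$. Then $\det D=\exp(N\gamma\operatorname{ld}D)$. In an integral of $e^{\pm NS}$, a Jacobian therefore perturbs $S$ by only $O(\gamma)$. The next lemma absorbs this perturbation repeatedly. In its statement, $\gamma$ is a free real variable and $\omega$ is a real parameter vector.

**Lemma 4.** *Let $S(x,\omega,\gamma)$ be tame, with $x\in\mathbb R^d$ or $x\in\mathbb C^d$. Suppose that $\nabla_xS(0)=0$ and $\nabla_x^2S(0)=I$. For either choice of sign, there are tame maps $T(y,\omega,\gamma)$, $S_0(\omega,\gamma)$ and $\mathcal R(y,\omega,\gamma)$ such that $T(0)=0$, $\partial_yT(0)=I$, and*
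$$
S(T,\omega,\gamma)\pm\gamma\operatorname{ld}\partial_yT=S_0(\omega,\gamma)+\tfrac12y^\top y+\gamma^K\mathcal R. \tag{5}
$$
*Moreover, $T(0,\omega,0)$ is the critical point of $S(\cdot,\omega,0)$ near the origin, and $S_0(\omega,0)$ is its critical value.*

See Appendix A.4 for the proof.

#### 3.1.4 Controlling the low frequencies

With $\omega=(\Delta,t)$ and $z=\Omega^{-1/2}x$, define
$$
S(x,\omega,\gamma)=\log\phi_t(\theta,z)+\gamma\operatorname{ld}\big(J^{-1}M_t(\theta,z)\big).
$$
Then $\phi_t^N\det M_t=e^{NS}\det J$. By Lemma 1(a) and the identity $H(\theta^*)=0$, the function $S$ satisfies the hypotheses of Lemma 4. Let $T,S_0,\mathcal R$ be given by that lemma with the plus sign. For a small constant $r_0$, consider
$$
I(\theta)=\int_{\|\eta\|\le r_0}e^{NS(i\eta,\omega,\gamma)}\,Q(i\Omega^{-1/2}\eta)\,d\eta .
$$

The form $e^{NS}Q\,dx_1\wedge\dots\wedge dx_d$ is holomorphic of top degree, and hence closed. We apply Stokes' theorem to the homotopy
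$$
x(s,\eta)=(1-s)\,i\eta+s\,T(i\eta,\omega,\gamma),\qquad s\in[0,1],\quad\|\eta\|\le r_0.
$$

*The lateral boundary.* When $\|\eta\|=r_0$, tameness gives
$$
x=i\eta+O(r_0^2+\|\omega\|+\gamma),\qquad S=\tfrac12x^\top x+O(\|x\|^3+\|\omega\|+\gamma).
$$
For small $r_0$, large $n$ and $\theta\in\mathcal B$, it follows that $\operatorname{Re}S\le-r_0^2/4$ there. The homotopy has a bounded derivative, so by Hadamard's inequality this boundary contributes at most $C^de^{-cN}$.

*The face $s=1$.* By (5), the integrand on this face, including its Jacobian, equals
$$
\exp\big\{NS_0(\omega,\gamma)-N\|\eta\|^2/2+N\gamma^K\mathcal R\big\}\,Q .
$$
Both $e^{N\gamma^K\mathcal R}$ and $Q$ are uniformly $1+O(n^{-A})$, so the oscillation has been removed. The Gaussian integral over $\|\eta\|\le r_0$ is $(2\pi/N)^{d/2}(1-O(e^{-cN}))$. Therefore
$$
I(\theta)=(2\pi/N)^{d/2}e^{NS_0(\omega,\gamma)}\big(1+O(n^{-A})\big)+O(C^de^{-cN}). \tag{6}
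$$

The region $\|\Omega^{1/2}\xi\|\le r_0$ contributes to (3) a positive multiple of $I(\theta)$. The multiplier does not depend on $\theta$ and is at most $(Cn)^d$. Since $d\log n=o(N)$, the last term of (6) contributes $O(n^{-A})$ in $L^1(\mathcal B)$.

#### 3.1.5 Controlling the high frequencies

In the remaining region we have $\|\xi\|\ge r_1$, for a constant $r_1\in(0,1)$. Here $|\phi_0|$ can return to $1$. For quantile regression it does so at $\xi=(2\pi j,0)$ for every integer $j$. We show that the determinant is very small wherever this happens.

Put $\delta(\xi)=1-|\phi_0(\theta,i\xi)|^2$. We claim that
$$
\|M_0(\theta,i\xi)\|\le C\delta(\xi)^{1/4}\qquad\text{for }\|\xi\|\ge r_1. \tag{7}
$$
If $\|\xi'\|\ge r_1/2$, then $\delta\ge c$ by (Cramér), and Lemma 1(b) gives the claim.

Otherwise $|\xi_1|\ge r_1/2$, and (Cramér) gives $\|\xi'\|\le C\sqrt{\delta(\xi)}$. The function $\sqrt\delta$ is the standard deviation of $e^{i\langle\xi,h\rangle}$, so it is $C$-Lipschitz in $\xi$. Hence $\delta(\xi_1,0)\le C\delta(\xi)$. Lemma 1(c) now bounds $M_0$ at $(\xi_1,0)$, and Lemma 1(b) transfers that bound to $\xi$. This proves (7).

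Since $|t|\le1/n$, we have $|\phi_t|\le1-\delta/2+C/n$ and $\|M_t\|\le C(\delta+1/N)^{1/4}$. Using $ue^{-u/d}\le d$ with $u=N\delta+1$, we obtain
$$
|\phi_t|^N|\det M_t|\le C^de^{-N\delta/2}(\delta+1/N)^{d/4}\le C^d\gamma^{d/4}e^{-N\delta/4}.
$$
Splitting at $\|\xi'\|=1$ and using (Cramér) again gives
$$
\int e^{-N\delta/4}|Q(i\xi)|\,d\xi\le\frac C\sigma\Big(\frac CN\Big)^{(d-1)/2}+e^{-cN}\Big(\frac C\sigma\Big)^d\le C^dn^{2A+2-d/2}.
$$
The prefactor in (3) is at most $n^d$, and $\operatorname{vol}\mathcal B\le(C\log n)^dn^{-d/2}$. Thus, for $d\ge d_0$, the high frequencies contribute in $L^1(\mathcal B)$ at most
$$
n^{2A+2}\big(C\gamma^{1/4}\log n\big)^d\le n^{2A+2-\epsilon d/8}\le n^{-A}. \tag{8}
$$

#### 3.1.6 Making the density Gaussian

By (4), (6) and (8), the law of $\theta(g)$ is within $Cn^{-A}$ in total variation of the probability measure
$$
\Pi(d\theta)\ \propto\ e^{NS_0(\Delta,t,\gamma)}\,\mathbf 1_{\mathcal B}(\theta)\,d\theta .
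$$
This measure does not depend on $\mu$.

Since $\phi_t(\theta,0)=1$, a Taylor expansion gives
$$
\log\phi_t(\theta,z)=z^\top(tm_a-J\Delta)+\tfrac12z^\top\Omega z+O\big(\|(z,\Delta,t)\|^3\big).
$$
Its critical value in $z$ is $S_0(\Delta,t,0)$. Hence the tame function $\tilde S(x,t,\gamma)=-S_0(J^{-1}\Omega^{1/2}x,t,\gamma)$ satisfies
$$
\tilde S(x,t,0)=\tfrac12\|x-t\,\Omega^{-1/2}m_a\|^2+O\big(\|(x,t)\|^3\big).
$$
Apply the real version of Lemma 4 to $\tilde S$, with the minus sign. Call the resulting map $\tilde T$, and set $\tilde\Phi=J^{-1}\Omega^{1/2}\tilde T$. Then
$$
\tilde\Phi(0)=0,\qquad\partial_y\tilde\Phi(0)=J^{-1}\Omega^{1/2},\qquad\partial_t\tilde\Phi(0)=J^{-1}m_a .
$$

For large $n$, the map $y\mapsto\theta^*+\tilde\Phi(y,t,\gamma)$ is a diffeomorphism from a ball of constant radius onto a set containing $\mathcal B$. By (5), the pullback of $\Pi$ has density proportional to $e^{-N\|y\|^2/2}(1+O(n^{-A}))$ on the preimage of $\mathcal B$.

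This preimage contains the ball $\|y\|\le cr_n$, because $\|\tilde\Phi\|\le C(\|y\|+|t|+\gamma)$. That ball has $\mathcal N(0,I/N)$-probability at least $1-n^{-A}$. We conclude that
$$
d_{\mathrm{TV}}\Big(\theta(g),\ \theta^*+\tilde\Phi(G/\sqrt N,t,d/N)\Big)\le Cn^{-A}\qquad\text{for all }\|\mu\|\le n^{-A}. \tag{9}
$$

#### 3.1.7 Putting together the pieces

It remains to remove the perturbation. Let $g=\sigma G'$ and $g^\pm=g\pm n^{-A}e_j$, where $e_j$ is a coordinate vector. Let $\mathcal E$ be the intersection of the event in Lemma 3 with $\{\|G'\|\le n\}$.

Monotonicity of the subdifferential of $L$ gives
$$
\theta_j(g^-)\le\theta_j(g)\le\theta_j(g^+),\qquad\langle\theta(g^\pm)-\hat\theta_n,\ g^\pm\rangle\ge0 .
$$
On $\mathcal E$ we have $\|g\|\le n^{-2A}$ and $\|\theta(g^\pm)-\hat\theta_n\|\le1$. The second relation therefore yields
$$
\theta_j(g^-)-n^{-A}\le\hat\theta_{n,j}\le\theta_j(g^+)+n^{-A}.
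$$
Consequently, on $\mathcal E$,
$$
|\hat\theta_{n,j}-\theta_j(g)|\le\theta_j(g^+)-\theta_j(g^-)+n^{-A}.
$$

By (9), the laws of $\theta(g^+)$ and $\theta(g^-)$ differ by at most $Cn^{-A}$ in total variation. Test them against the bounded function $(\theta_j-\theta_j^*)\mathbf 1_{\mathcal B}$. Since $\mathbb P(\mathcal E^c)\le Cn^{-A}$, the right side above has expectation at most $Cn^{-A}$ on $\mathcal E$. Summing over $j$ gives
$$
\mathbb E_t\min\{1,\|\hat\theta_n-\theta(g)\|\}\le Cn^{1-A}.
$$
We combine this bound with a maximal coupling in (9).

Finally, define
$$
\Phi(y,s,t)=\tilde\Phi\Big(\frac y{\sqrt{1-s}},\ t,\ \frac s{1-s}\Big),
$$
so that $\Phi(G/\sqrt n,d/n,t)=\tilde\Phi(G/\sqrt N,t,d/N)$. Extend $\Phi$ to all arguments by multiplying it by a smooth radial cutoff of constant radius. This changes $\Phi(G/\sqrt n,d/n,t)$ with probability at most $e^{-cn}$. Replacing $A$ by $A+1$ proves Proposition 1, and hence Theorem 1. ∎

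### 3.2 Proof of Theorem 2

Apply Theorem 1 with $A=m+1$. Set $F=\tau(\theta^*+\Phi)$ and
$$
\beta(\gamma)=\mathbb E\,F\big(\sqrt{\gamma/d}\;G,\ \gamma\big),\qquad\gamma\ge0.
$$
Since $\tau-\tau(\theta^*)$ is bounded and Lipschitz, (2) gives $\mathbb E\,\tau(\hat\theta_n)=\beta(d/n)+O(n^{-m-1})$.

By the heat equation,
$$
\beta^{(l)}(\gamma)=\mathbb E\,(\mathcal D^lF)\big(\sqrt{\gamma/d}\;G,\gamma\big),\qquad\text{where }\ \mathcal D=\partial_\gamma+\frac1{2d}\sum_{j=1}^d\partial_{y_j}^2 .
$$
The factor $1/d$ compensates for the number of terms in the sum, so $|\mathcal D^lF|\le C_l$ for $l\ge1$. Taylor's theorem proves the claim, with $b_l=\beta^{(l)}(0)/l!$. ∎

### 3.3 Proof of Theorem 3

We use Hájek's method of comparing a statistic with a sum through their variances and covariance [Háj68]. Write $T_n=\tau(\hat\theta_n)-\tau(\theta^*)$, which is bounded.

*A smooth approximation to $\ell$.* Fix $\eta>0$, and put $u=J^{-1}\nabla\tau(\theta^*)$. Let $a$ be the centered version of
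$$
b^{-1}\tanh\big(b\langle u,X\rangle\big)\,\psi_b(R_{\theta^*}).
$$
The function $\psi$ is bounded and monotone, and $R_{\theta^*}$ has a bounded density. Hence $\mathbb E|\psi_b(R_{\theta^*})-\psi(R_{\theta^*})|^4\le Cb$, and so $\|a-\ell\|_{L^2}\le Cb^{1/4}$. Choose $b$, independently of $n$ and $d$, to make this at most $\eta$.

Each $\partial_v^ja$ is bounded independently of $n$ and $d$. We may therefore apply Proposition 1, with $A=4$. Let $F=\tau(\theta^*+\Phi)-\tau(\theta^*)$. Then
$$
\|\nabla_yF(0)\|=\nu,\qquad\partial_tF(0)=\mathbb E[a\ell].
$$

*Variance.* The coupling and the Gaussian Poincaré inequality give
$$
n\operatorname{var}T_n\le\mathbb E\|\nabla_yF(G/\sqrt n,d/n,0)\|^2+o(1)=\nu^2+o(1).
$$

*Covariance.* Take $t=n^{-3}$. Expanding the likelihood ratio $\prod_i(1+ta(Z_i))$ gives
$$
\mathbb E_tT_n-\mathbb ET_n=t\,\mathbb E\Big[T_n\sum_ia(Z_i)\Big]+O(n^2t^2).
$$
By Proposition 1, the left side also equals
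$$
t\big\{\partial_tF(0)+O(\sqrt{d/n})\big\}+O(n^{-4}).
$$
Thus $\mathbb E[T_n\sum_ia(Z_i)]=\mathbb E[a\ell]+o(1)$.

Combining the variance and covariance estimates, we find that
$$
n\,\mathbb E\Big[\Big(T_n-\mathbb ET_n-\frac1n\sum_ia(Z_i)\Big)^2\Big]\le\nu^2-2\mathbb E[a\ell]+\mathbb Ea^2+o(1)\le\eta^2+o(1).
$$
Replacing $a$ by $\ell$ shows that the limit superior in Theorem 3 is at most $4\eta^2$. Since $\eta$ is arbitrary, the claim follows. ∎

### 3.4 Proof of the corollaries

Each block size $\lfloor n/j\rfloor$ defines a regular sequence, with $\epsilon/2$ in place of $\epsilon$. Rounding changes $d/\lfloor n/j\rfloor$ by $O(d/n^2)$, and changes the average of $\ell$ by $O_P(1/n)$. Theorem 2 with $m=k+1$ and Theorem 3 therefore give
$$
\bar\tau_j=\tau(\theta^*)+\frac1n\sum_i\ell(Z_i)+\sum_{l=1}^{k+1}b_l\Big(\frac{jd}n\Big)^l+O\big((d/n)^{k+2}\big)+o_P(n^{-1/2}).
$$
The sum $\sum_{j=1}^{k+1}(-1)^{j-1}\binom{k+1}jj^l$ equals $1$ for $l=0$, vanishes for $1\le l\le k$, and equals $(-1)^k(k+1)!$ for $l=k+1$. Hence
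$$
\hat\tau^{(k)}-\tau(\theta^*)=\frac1n\sum_i\ell(Z_i)+\big\{(-1)^k(k+1)!\,b_{k+1}+o(1)\big\}\Big(\frac dn\Big)^{k+1}+o_P(n^{-1/2}).
$$
Lyapunov's theorem applies to the first term, since $\mathbb E|\ell|^3\le C$. Also, $\sqrt n(d/n)^{k+1}\to0$ exactly when $n/d^{1+1/(2k+1)}\to\infty$. This proves part (i) of Corollary 1 and the first claim of part (ii).

For the second claim, take $\tau(\theta)=\theta_1+\lambda\|\theta-\theta^*\|^{2k+2}$ near $\theta^*$. Letting $\gamma\to0$ in the definition of $\beta$ shows that the second term contributes
$$
\lambda\,d^{-k-1}\,\mathbb E\|J^{-1}\Omega^{1/2}G\|^{2k+2}\ge c\lambda
$$
to $b_{k+1}$. The first term contributes $O(1)$, so a large constant $\lambda$ suffices.

For Corollary 2, the $q$ block estimates have a common expectation, which cancels in $\hat V$. Let $D_1,\dots,D_q$ be the block averages of $\ell$. Up to $o_P(n^{-1/2})$, the numerator is their mean $\bar D$, and $\hat\tau_{q,l}-\bar\tau_q$ equals $D_l-\bar D$. The variables $\sqrt{n/q}\,D_l/\nu$ converge jointly to independent standard normals. The continuous mapping theorem gives the claim. ∎

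## 4 Discussion

For convex single-index problems, jackknife correction does not require a smooth estimating equation. Smoothness of the data in one direction, together with a non-lattice design, makes the law of the estimator smooth in $d/n$. The exponent $3/2$ can then be replaced by any exponent larger than one.

The results have several limits. The single-index structure enters through the Cauchy–Binet formula in Lemma 2, so we do not cover all the smooth $Z$-estimators of [Lin+24]. Condition (Cramér) generally excludes discrete covariates other than the intercept. We have not determined the minimal number of derivatives needed in (Smooth). Nor have we tracked the growth of the constants with $k$, which would be needed to reach $d=n/\operatorname{polylog}n$.

Finally, our normality results concern the split-sample jackknife. Theorem 2, with $m$ large, also shows that the leave-one-out jackknife has bias $O(d^2/n^2)$. We make no claim about its variance, which can be badly inflated in quantile problems [AHW26].

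## A Proofs: Lemmas for Theorem 1

### A.1 Proof of Lemma 1

Put $\Lambda_0=1$ and $\kappa=\partial_vR_\theta=1-\langle v_X,\Delta\rangle$, so that $\kappa\in[1/2,3/2]$. By a cutoff argument, the identity in (Smooth) extends to smooth $F$ whose $v$-derivatives of all orders lie in $L^2(P)$. For such $F$,
$$
\mathbb E[\Lambda_j\partial_vF]=\mathbb E[\Lambda_{j+1}F].
$$
In particular, $\kappa\,\mathbb E f'(R_\theta)\le B_1\|f\|_\infty$ for smooth bounded $f$ with bounded derivatives. This gives the density bound.

We first work with $\psi_b$ in place of $\psi$, and prove bounds that do not depend on $b$.

*Part (a).* Let $\Psi(\zeta,r)$ denote any $\zeta$-derivative of one of the functions
$$
\Psi_1=e^{\zeta\psi_b(r)},\qquad\Psi_2=\int_0^{\psi_b(r)}e^{\zeta s}\,ds .
$$
Then $|\Psi|\le e^{|\zeta|}$. We evaluate $\Psi$ at $(z^\top X,R_\theta)$. Let $w$ be a product of linear forms $\langle u,X\rangle$ with $\|u\|\le1$, possibly multiplied by some $\partial_v^la$ with $l\ge0$. Applying the preceding identity to $F=w\Psi$ gives
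$$
\kappa\,\mathbb E[\Lambda_jw\,\partial_r\Psi]=\mathbb E\big[(\Lambda_{j+1}w-\Lambda_j\partial_vw)\Psi\big]-(z^\top v_X)\,\mathbb E[\Lambda_jw\,\partial_\zeta\Psi]. \tag{10}
$$
The right side contains no derivative of $\psi_b$.

Call an expression $\mathbb E[\Lambda_jw\Psi]$ *basic*. For $\|z\|\le1$, Hölder's inequality bounds it by a constant depending only on $j$ and the form of $w$.

A directional $z$-derivative of a basic expression is basic. Its $\theta$-derivative in direction $u$ is $-\mathbb E[\Lambda_jw\langle u,X\rangle\partial_r\Psi]$. By (10), this is a bounded number of basic expressions with tame coefficients. By induction, all derivatives of a basic expression are bounded by constants.

We have $\phi_t=\mathbb E[(1+ta)\Psi_1]$ and
$$
u^\top M_tu'=\mathbb E\big[(1+ta)\langle u,X\rangle\langle u',X\rangle\,\partial_r\Psi_2\big].
$$
Using (10) once more for $M_t$, we see that both are tame. The identity $M_0(\theta,0)=-\nabla H(\theta)$ follows by differentiation.

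*Part (b).* Apply (10) with $z=0$ and $\Psi=\Psi_2$. This gives $\mathbb E[\langle u,X\rangle^{2l}\psi_b'(R_\theta)]\le C$ for unit $u$ and $l=0,1,2$. Both claims now follow from Hölder's inequality for the positive measure $\psi_b'(R_\theta)\,dP$, together with
$$
|e^{i\langle\xi,h\rangle}-e^{i\langle\tilde\xi,h\rangle}|\le|\langle\xi-\tilde\xi,X\rangle| .
$$

*Part (c).* Let $F=e^{i\xi_1U\psi_b(R_\theta)}-\phi_0(\theta,i\xi)$. Since $U^2=1$ and $\partial_vU=0$,
$$
i\xi_1\kappa\,M_0(\theta,i\xi)=\mathbb E[UXX^\top\partial_vF]=\mathbb E\big[U(\Lambda_1XX^\top-v_XX^\top-Xv_X^\top)F\big].
$$
By Hölder's inequality, the right side has norm at most $C\|F\|_{L^4}$. Finally, $\mathbb E|F|^4\le4\,\mathbb E|F|^2=4(1-|\phi_0|^2)$.

*The limit $b\to0$.* Since $R_\theta$ has a density, $\psi_b(R_\theta)\to\psi(R_\theta)$ almost surely. Every basic expression therefore converges, by dominated convergence. Hence $\phi_t$ and $M_t$ converge for every $z$. The uniform derivative bounds and the Arzelà–Ascoli theorem give local convergence of all derivatives, so (a)–(c) pass to the limit. ∎

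### A.2 Proof of Lemma 2

Fix the data, and let $L^*$ be the convex conjugate of $L$. The boundary of its domain is a null set, and $L^*$ is differentiable almost everywhere in the interior. Thus, for almost every $g$, the function $L-\langle g,\cdot\rangle$ either has a unique minimizer or is unbounded below.

Suppose first that $\psi$ is smooth with bounded derivative, and let $f_g$ be the density of $g$. The area formula for the map $\nabla L$ shows that $\theta(g)$ has density
$$
\mathbb E_t\big[f_g(\nabla L(\theta))\det\nabla^2L(\theta)\big].
$$
Since $\nabla L=-\sum_ih(Z_i,\theta)$, Fourier inversion gives
$$
f_g(\nabla L(\theta))=(2\pi)^{-d}\int Q(i\xi)\prod_{j=1}^ne^{i\langle\xi,h(Z_j,\theta)\rangle}\,d\xi .
$$
By the Cauchy–Binet formula,
$$
\det\nabla^2L(\theta)=\sum_{|\mathcal I|=d}\det(X_{\mathcal I})^2\prod_{j\in\mathcal I}\psi'(Y_j-\langle X_j,\theta\rangle),
$$
where $X_{\mathcal I}$ has the rows $X_j$, $j\in\mathcal I$.

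For i.i.d. pairs $(X_j,w_j)$ with bounded complex $w_j$, expanding both determinants gives
$$
\mathbb E\Big[\det(X_1,\dots,X_d)^2\prod_{j\le d}w_j\Big]=d!\,\det\mathbb E[w_1X_1X_1^\top].
$$
Each of the $\binom nd$ subsets therefore contributes $d!\,\phi_t^N\det M_t$. This proves (3) in the smooth case.

In general, apply this result to the mollified loss, whose objective satisfies $|L_b-L|\le nb$. If $L-\langle g,\cdot\rangle$ has a unique minimizer, the minimizers of $L_b-\langle g,\cdot\rangle$ converge to it by convexity. If it is unbounded below, so is $L_b-\langle g,\cdot\rangle$.

Now test (3) against a continuous function supported in $\{\|\Delta\|<1/(2B)\}$, and let $b\to0$. The right side converges by Lemma 1(b) and the integrability of $Q(i\xi)$. ∎

### A.3 Proof of Lemma 3

The likelihood ratio of $P_t^n$ with respect to $P^n$ is at most $(1+C/n)^n\le C$, so it suffices to treat $t=0$. Put $D(\theta)=n^{-1}(L(\theta)-L(\theta^*))$. By Lemma 1(a) and (Nondeg), we have $\mathbb ED(\theta)\ge\|\Delta\|^2/(4B)$ on $\mathcal B$.

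Let $\varepsilon_i$ be independent random signs. The contraction inequality [LT91, Theorem 4.12] states that applying $1$-Lipschitz maps vanishing at zero to the coordinates of a Rademacher process increases the $L^q$ norm of its absolute supremum by at most a factor of two. Together with symmetrization, it gives, for $q\ge2$,
$$
\Big\|\sup_{\mathcal B}|D-\mathbb ED|\Big\|_{L^q}\le4r_n\bigg\|\,\Big\|\frac1n\sum_i\varepsilon_iX_i\Big\|\,\bigg\|_{L^q}\le Cr_n\sqrt{qd/n}.
$$
Take $q=A\log n$. By Markov's inequality, the supremum is at most $Cr_n^2/\sqrt{\log n}$ with probability at least $1-n^{-A}$.

On that event, for $\|\Delta\|=r_n$ and $\|g\|\le1$,
$$
L(\theta)-L(\theta^*)-\langle g,\Delta\rangle\ge nr_n^2/(8B)-r_n>0 .
$$
Convexity completes the proof. ∎

### A.4 Proof of Lemma 4

*Operations that preserve tameness.* By the product and chain rules, tameness is preserved by sums, products, taking gradients and Hessians, integration along segments, and composition with tame maps that vanish at the origin.

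It is also preserved by the implicit function theorem when the relevant derivative at the origin is $I$. The contraction argument works on a ball determined by the bounds on two derivatives. Higher derivatives are then bounded by differentiating the defining equation. The construction preserves holomorphy and reality.

Finally, suppose that $D$ is tame and $D(0)=I$. Then $D^{1/2}$ and $\operatorname{ld}D$ are tame, by their power series and the bound $|d^{-1}\operatorname{tr}D'|\le\|D'\|$, valid for every matrix $D'$. None of these estimates involves the dimension.

*The Morse construction.* Write $\pi$ for all the parameters of $S$. Let $x_0(\pi)$ solve $\nabla_xS(x_0,\pi)=0$ with $x_0(0)=0$. Then
$$
S(x_0+w,\pi)=S(x_0,\pi)+\tfrac12w^\top D(w,\pi)\,w,\qquad D=2\int_0^1(1-s)\nabla_x^2S(x_0+sw,\pi)\,ds .
$$
The matrix $D$ is symmetric and tame, with $D(0)=I$. Solve $y=D(w,\pi)^{1/2}w$ for $w$, and set $T_1=x_0+w$. This map is tame, with $T_1(0)=0$ and $\partial_yT_1(0)=I$, and
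$$
S(T_1,\pi)=S(x_0,\pi)+\tfrac12y^\top y .
$$
This proves (5) for exponent $1$, with $\mathcal R=\pm\operatorname{ld}\partial_yT_1$. Note that $T_1$ is the identity at any parameter value for which $S=\frac12x^\top x$.

*Iteration.* Suppose that (5) holds with exponent $j$ for the maps $T_j,S_{0,j},\mathcal R_j$. Apply the Morse construction to
$$
\tfrac12y^\top y+\lambda\,\mathcal R_j(y,\omega,\gamma),
$$
treating $\lambda$ as an additional parameter. Let $T^\sharp$ be the resulting map and $S^\sharp$ the critical value.

At $\lambda=0$ we have $T^\sharp=y$ and $S^\sharp=0$. Hence $\operatorname{ld}\partial_yT^\sharp=\lambda\mathcal R^\sharp$ for a tame function $\mathcal R^\sharp$. Now set $\lambda=\gamma^j$ and $T_{j+1}=T_j\circ T^\sharp$.

For matrices near $I$ we have $\operatorname{ld}(DD')=\operatorname{ld}D+\operatorname{ld}D'$. Indeed, after multiplication by $d$, the two sides are continuous logarithms of the same determinant, and they agree at the identity. Therefore
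$$
S(T_{j+1},\omega,\gamma)\pm\gamma\operatorname{ld}\partial_yT_{j+1}=S_{0,j}+S^\sharp+\tfrac12y^\top y\pm\gamma^{j+1}\mathcal R^\sharp .
$$
This is (5) with exponent $j+1$. The step changes neither $T$ nor $S_0$ at $\gamma=0$, which gives the remaining assertions. We stop at exponent $K$. ∎

## B Verification of the Cramér condition

**Lemma 5.** *Assume (Tail) and (Smooth). Suppose that $\langle u,W\rangle$ has a density bounded by $B$ for every unit vector $u$. Suppose also that $\psi$ equals a constant $s$, with $|s|\ge1/B$, on an interval $\mathcal I$ with $\mathbb P(R_{\theta^*}\in\mathcal I)\ge1/B$. Then (Cramér) holds with a larger constant in place of $B$.*

*Proof.* The variable $R_{\theta^*}$ has a bounded density by Lemma 1, whose proof uses only (Tail) and (Smooth). Also, $\mathbb E|R_\theta-R_{\theta^*}|\le C\|\Delta\|$. Hence $\mathbb P(R_\theta\in\mathcal I)\ge3/(4B)$ for $\|\Delta\|\le c$.

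Write $\xi'=\lambda u$ with $\lambda>0$ and $\|u\|=1$, and let $\vartheta$ be an argument of $\phi_0(\theta,i\xi)$. Choose a constant $C_0$ with $\mathbb P(|\langle u,W\rangle|>C_0)\le1/(4B)$.

Consider the set of $w\in[-C_0,C_0]$ for which one of the two numbers $s(\pm\xi_1+\lambda w)$ lies within $\eta$ of $\vartheta+2\pi\mathbb Z$. For $\eta\le1$, its Lebesgue measure is at most $C\eta(1+1/\lambda)$. With $\eta=c\min\{1,\lambda\}$, the variable $\langle u,W\rangle$ falls in this set with probability at most $1/(4B)$.

Thus, with probability at least $1/(4B)$, the phase $\langle\xi,h(Z,\theta)\rangle$ is at distance at least $\eta$ from $\vartheta+2\pi\mathbb Z$. It follows that
$$
1-|\phi_0(\theta,i\xi)|=\mathbb E\big[1-\cos(\langle\xi,h(Z,\theta)\rangle-\vartheta)\big]\ge c\min\{1,\lambda^2\}.\qquad∎
$$
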